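# Recovering Full-Precision Fine-Tuning through Quantization Scales Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized zeroth-order (ZO) optimizers adapt a language model by changing its quantization scales while the integer codes stay frozen. Their accuracy drops at low bit widths, and it has been unclear whether a better optimizer could close the gap or whether the frozen codes exclude every good model. We show that the rank of the weight gradient governs this question. For an $M\times N$ layer with group size $c$, we prove three results. (1) After a random rotation and dithered rounding, scale tuning has the same infimum as full-precision fine-tuning for any $C^2$ loss, convex or not, whose gradients have rank at most about $\min(M,N)/(2c)$. This holds with high probability for every pretrained matrix and every bit width, including one bit. Above rank $\min(M,N)/c$, no codes have this guarantee. (2) Without any rank assumption, moving each scale up or down by a fixed amount approximates every entrywise bounded weight update in operator norm. For well-conditioned codes, the error is within a constant factor of the best possible for any adapter with as many bits. (3) Low rank does not pass from weights to scales: for centered random codes, a rank-one sign matrix of weight derivatives gives a scale gradient of high stable rank, even after reshaping.

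## 1 Introduction

A group-quantized layer stores one low-bit code per weight and one real scale per group of weights. Training only the scales preserves this format. QZO [2] trains them with the forward-only estimator of MeZO [3], and LQZO [1] adds low-rank perturbations, motivated by the concentrated spectra of weight gradients.

Both methods remain far from full precision at two bits. On OPT-6.7B, Wang et al. [1] report an average score of 54.3 for INT2 LQZO and 68.5 for FP16 MeZO. They regard some information loss as unavoidable. Their convergence theorem concerns stationarity in the scales, so it does not compare the result with full-precision fine-tuning. Such a comparison is not obvious: at group size 128, more than 99% of the directions in weight space are frozen.

We make this comparison through three contributions. (1) **A rank threshold for exact recovery**: To every code matrix we attach a number, computable by linear algebra, that determines within about a factor of two the gradient rank up to which freezing the codes costs nothing. For dithered codes, the threshold lies between roughly $\min(M,N)/(2c)$ and $\min(M,N)/c$, whatever the pretrained weights and bit width. No convexity, incoherence, or fixed gradient subspace is assumed. (2) **Scales as an optimal adapter**: One bit per scale approximates all entrywise bounded updates at the optimal rate in operator norm. The underlying inequality also covers approximately low-rank gradients and converts stationarity in the scales into approximate stationarity in all weights. (3) **Separation of weight rank and scale rank**: Centered random codes turn flat rank-one weight gradients into high-rank scale gradients.

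## 2 Related Work

**Scale Tuning and Zeroth-order Optimization.** PEQA [4] and AlphaTuning [5] showed empirically that training scales is effective. QZO and LQZO [2, 1] removed backpropagation. Li et al. [6] report that learned block-scale updates have high effective rank. Allen et al. [7] use low gradient rank to improve gradient estimation when all weights are trainable. We know of no earlier guarantee comparing scale tuning with the full-precision optimum.

**Expressivity of Restricted Fine-Tuning.** Giannou et al. [8] and Burkholz [9] represent a smaller target network by tuning the normalization layers of a larger random network. Zeng and Lee [10] give rank conditions for low-rank adapters (LoRA). For training in a uniformly random subspace [11], Larsen et al. [12] obtain a necessary dimension from Gordon's theorem, and matching results hold for convex targets [13, 14]. Random embeddings preserve the optimum of a function that depends on a fixed low-dimensional subspace [15].

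**Our Contribution.** Our trainable subspace is sparse, has a discrete basis, and comes from arbitrary pretrained weights. The loss may be nonconvex, with gradient subspaces that move with the weights. Several ingredients are classical. Lemma A.1 is a matrix form of the ruling phenomenon studied by Hartman and Nirenberg [16], proved by the method of characteristics. Our generic rank test resembles that of Singer and Cucuringu [17], and we use Odlyzko's subspace bound [18]. Lemma A.2 follows the $\ell_1$ embedding argument of Plan and Vershynin [19], and its dual is a Kashin-type representation [20]. The rate in Sec. 4.3 is that of the Schatten-class widths of Carl and Defant [21], where the subspace may be chosen freely.

## 3 Rethinking Frozen Codes

Wang et al. [1] ask whether a quantized ZO optimizer makes use of low gradient rank. Every such optimizer searches the same linear space of weights, so another question comes first:

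*When the weight gradients have low rank, does the space spanned by the scales contain a model as good as the full-precision one?*

Quantization error generally has full rank, and the scales cannot remove it. They do not need to. We show that low gradient rank forces the set of good models to contain an entire affine subspace of small codimension. The scales need only reach that subspace.

Two obstructions explain our hypotheses. First, the loss $\|W^\top e_1-x\|^2$ has rank-one gradients but prescribes $N$ weights of one row, which has only $N/c$ scales. A random rotation, as used in QuIP [22], removes this alignment. Second, if all codes equal one, every row is constant on each group, whatever the scales. The codes must therefore be nondegenerate, which dithering ensures.

## 4 Methodology

We first fix notation and assumptions, then treat exact recovery, stable recovery, and the rank of scale gradients. All proofs are in App. A.

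### 4.1 Preliminaries

Consider a block of shape $M\times N$ and a group size $c\ge2$ dividing $N$. There are $G=N/c$ groups per row and $p=MG$ scales. For a group $a=(i,g)$, let $X_a\in\mathbb R^c$ be the part of row $i$ of $X$ in column group $g$. The code matrix $Q$ has rational entries, with fixed zero points absorbed. Define

$$(\Delta\odot Q)_a=\Delta_aQ_a,\qquad S_Q=\{\Delta\odot Q:\Delta\in\mathbb R^{M\times G}\}.$$

As in [1], scales range over all real numbers. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$, $\|\cdot\|_1$ for the operator, nuclear, and entrywise $\ell_1$ norms. Put $\|Y\|_{\rm gr}=\sum_a\|Y_a\|$. The letter $C$ denotes absolute constants.

A network has blocks $k=1,\dots,\mathcal K$ and a loss $\ell(W_1,\dots,W_{\mathcal K})$. Given frozen orthogonal matrices $U_k,V_k$, the scale objective is

$$f(\boldsymbol\Delta)=\ell\big(\{U_k(\Delta_k\odot Q_k)V_k^\top\}_{k=1}^{\mathcal K}\big).$$

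Only Sec. 4.2 uses rotations. Elsewhere they are identities, which is the format of [1, 2]. We omit $k$ when discussing one block.

**Assumption 4.1** (Low-Rank Gradients)**.** *The loss $\ell$ is $C^2$. For some $\lambda>\inf\ell$, we have $\operatorname{rank}\nabla_k\ell(\mathbf W)\le r_k$ for all $k$ whenever $\ell(\mathbf W)<\lambda$.*

The rank condition is needed only where the loss is nearly optimal.

**Assumption 4.2** (Independent Codes)**.** *The entries of $Q$ are independent and bounded in absolute value by $q_*$. Each lies on a grid of unit spacing and takes no value with probability greater than $\rho<1$.*

For **any** pretrained matrix and any bit width, Asm. 4.2 can be enforced with $\rho=3/4$. Normalize the weights into the code range, add independent noise uniform on $[-1,1]$, and round to the nearest level. With rotations, the assumption then holds conditionally on them. It also covers deterministic rounding of independent, nondegenerate weights to a fixed grid.

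### 4.2 Exact Recovery

For $A\in\mathbb R^{M\times r}$ and $B\in\mathbb R^{N\times r}$ with independent columns, let

$$\mathcal N(A,B)=\{X:A^\top X=0,\ XB=0\}.$$

**Definition 4.3** (Tunable Rank)**.** *The tunable rank $r(Q)$ is the largest $r$ such that $S_Q+\mathcal N(A,B)=\mathbb R^{M\times N}$ for some such $A,B$.*

The condition says that the linear map

$$\Delta\mapsto\big(A^\top(\Delta\odot Q),\ (\Delta\odot Q)B\big)\tag{1}$$

has rank $r(M+N-r)$. A single Gaussian draw of $A,B$ tests it correctly with probability one.

**Theorem 4.4** (Rank Threshold for Arbitrary Codes)**.**

*(i) Let $\ell$ satisfy Asm. 4.1. For Haar-almost every choice of rotations, and simultaneously for all codes with $r(Q_k)\ge r_k$,*

$$\inf_{\boldsymbol\Delta}f(\boldsymbol\Delta)=\inf_{\mathbf W}\ell(\mathbf W).\tag{2}$$

*(ii) For every $Q$, there is a convex quadratic loss with gradient rank at most $2r(Q)+2$ for which (2) fails for almost every rotation.*

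*(iii) If $\min(M,N)/c<r\le\min(M,N)$, there is a convex quadratic loss with gradient rank at most $r$ for which (2) fails for almost every rotation and all codes.*

Part (i) permits deterministic and data-dependent quantizers. The next theorem shows that dithering produces a large tunable rank.

**Theorem 4.5** (Tunable Rank at Every Bit Width)**.** *Under Asm. 4.2, there is a constant $C_\rho$, depending only on $\rho$, with the following property. If $\delta\in(0,1)$,*

$$N\ge2cr,\qquad M\ge(2c+C_\rho)r+C_\rho\log(G/\delta),$$

*then $r(Q)\ge r$ with probability at least $1-\delta-p\rho^{2c}$. The last term can be dropped if zero is not a code value.*

For large groups and wide layers, scale tuning is therefore lossless up to gradient rank about $\min(M,N)/(2c)$. It can be lossy beyond $\min(M,N)/c$. Neither bound involves the pretrained weights or the bit width.

### 4.3 Stable Recovery

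We now drop exact low rank and control the size of the scale changes. Under Asm. 4.2, let $Q'$ be an independent copy of $Q$, and let $\varepsilon$ be an $M\times G$ array of independent uniform signs. For $\delta\in(0,1)$, put

$$\theta=\min_{i,j}\frac{\mathbb E|Q_{ij}-Q'_{ij}|}{2\sqrt2},\qquad \Gamma=2\,\mathbb E\|\varepsilon\odot Q\|_{\rm op}+2q_*\sqrt{2c\log(2/\delta)},\qquad \chi=\frac{\Gamma}{\theta(\sqrt M+\sqrt N)}.$$

Note that $\theta\ge(1-\rho)/(2\sqrt2)$. The number $\chi$ measures the conditioning of the codes. Let $Q^{(g)}$ be the $M\times c$ submatrix in column group $g$. If $G\ge\log^3(M+N)+\log(2/\delta)$, then

$$\chi\le\frac C\theta\left(q_*+\frac{\max_g\|\mathbb EQ^{(g)}\|_{\rm op}}{\sqrt M+\sqrt N}\right).\tag{3}$$

For dithered codes at a fixed bit width, $\chi=O(1)$ when the mean column groups have operator norm $O(\sqrt M+\sqrt N)$. For every pretrained matrix, $\chi=O(\sqrt c)$.

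**Theorem 4.6** (One Bit per Scale)**.** *Under Asm. 4.2, there is an event $\mathcal E$ of probability at least $1-\delta$ on which the following holds. For every $\eta>0$ and every matrix $T$ with $|T_{ij}|\le\eta$, there are signs $s\in\{\pm1\}^{M\times G}$ such that*

$$\|T-\alpha\,s\odot Q\|_{\rm op}\le3\chi\eta\sqrt c\,(\sqrt M+\sqrt N),\qquad \alpha=\eta\sqrt c/\theta.\tag{4}$$

The update $T$ may depend on $Q$, and its own operator norm can be as large as $\eta\sqrt{MN}$.

**Theorem 4.7** (Lower Bound for All Adapters)**.** *Let $\max(M,N)\le P\le MN/6$. Let $\mathcal A$ be a set of at most $2^P$ matrices, or an affine space of dimension at most $P$. Some $T$ with $|T_{ij}|\le\eta$ satisfies*

$$\inf_{X\in\mathcal A}\|T-X\|_{\rm op}\ge\frac\eta8\sqrt{\frac{MN\max(M,N)}P}.\tag{5}$$

At $P=p$, the right side is $\eta\sqrt{c\max(M,N)}/8$. Thus (4) is optimal up to a factor $O(\chi)$, even against nonlinear decoders that know the pretrained model.

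To treat approximately low-rank gradients, define

$$r_{\rm eff}(Y)=\frac{p\|Y\|_*^2}{\|Y\|_{\rm gr}^2},\qquad r_{\rm eff}(0)=0,\qquad r_*=\frac p{4\chi^2(\sqrt M+\sqrt N)^2}.$$

If the groups of $Y$ have equal norms, then $r_{\rm eff}(Y)=\|Y\|_*^2/\|Y\|^2\le\operatorname{rank}Y$. Concentration on few groups increases $r_{\rm eff}$.

**Theorem 4.8** (Approximately Low-Rank Gradients)**.** *Suppose $\mathcal E$ holds in every block.*

*(i) For every differentiable loss and all scales, the weight gradient $Y$ and scale gradient $\nabla_\Delta f$ of each block satisfy*

$$\theta\|Y\|_{\rm gr}\le\|\nabla_\Delta f\|_1+\Gamma\|Y\|_*.\tag{6}$$

*(ii) Suppose $\ell$ is $C^1$ and every block gradient has $r_{\rm eff}\le r_*$ everywhere. Then each stationary point of $f$ gives a stationary point of $\ell$. Moreover, for every $\mathbf W$ there is $\boldsymbol\Delta$ with $f(\boldsymbol\Delta)\le\ell(\mathbf W)$.*

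*Conversely, let $6\le c\le\min(M,N)$. For every $Q$, both conclusions of (ii) fail for some convex quadratic loss whose gradients have $r_{\rm eff}\le64p/\max(M,N)$.*

### 4.4 Weight Rank and Scale Rank

Let $\mathcal R$ be any fixed arrangement of the $p$ scales into an $m\times n$ matrix. This includes the reshapings of [1]. Put $d=M+N+m+n$ and $s_*=\theta^2p/(144q_*^2d)$.

**Proposition 4.9** (Rank Separation)**.** *Assume Asm. 4.2, $\mathbb EQ=0$, and $r_*\ge1$. With probability at least $1-\delta-e^{-d}$, the following hold for all sign vectors $u,v$.*

*(i) If the weight gradient is $uv^\top$, its scale gradient $D$ has stable rank $\|D\|^2/\|\mathcal RD\|_{\rm op}^2\ge s_*$.*

*(ii) If $\eta>0$, $|\Delta_a|\le\eta\sqrt c/\theta$ for all $a$, and $\|\eta uv^\top-\Delta\odot Q\|_{\rm op}\le\eta\sqrt{MN}/2$, then $\operatorname{rank}\mathcal R\Delta\ge s_*$.*

For square layers with $m,n\le N$ and $q_*/\theta=O(1)$, we have $s_*=\Omega(N/c)$.

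## 5 Implications for Quantized ZO Optimizers

**Stationarity in All Weights.** Since $\|Y\|_1\le\sqrt c\|Y\|_{\rm gr}$ and $\|\nabla_\Delta f\|_1\le\sqrt p\|\nabla_\Delta f\|$, Eq. (6) gives, for a square block,

$$\frac{\|Y\|_1}N\le\frac{\|\nabla_\Delta f\|}\theta+2\chi\sqrt{\frac cN}\,\|Y\|_*.$$

The event $\mathcal E$ is uniform over gradients, so this holds along any trajectory. Every convergence bound in scale space, including [1, Thm. 4.4], therefore bounds the full weight gradient up to the last term.

**Comparison with Full Fine-Tuning.** Run sign descent on all weights of the quantized model, with learning rates summing to $\eta$. Its total update satisfies the hypothesis of Thm. 4.6. For square layers in the feature-learning scaling $\eta=\eta_0/N$ [23], the update can have operator norm $\eta_0$. The scales reproduce it within $6\chi\eta_0\sqrt{c/N}$. At fixed group size and bit width, this tends to zero with the width for every pretrained matrix.

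**Group Size.** For a $4096\times4096$ layer with $c=128$, the leading terms of the two exact thresholds are 16 and 32. Wang et al. [1] count fewer than 40 significant singular values in a feed-forward gradient. These numbers are comparable, although measured gradients are not exactly low rank. Halving the group size doubles both leading terms.

**Spectral Diagnostics.** A flat scale spectrum does not show that low-rank structure is being ignored. By Prop. 4.9, a rank-one weight update can require a high-rank scale update. The measurements in [1, Tabs. 7 and 8] are consistent with such flattening. The ratio $\sigma_1/\sigma_5$ ranges from 1.09 to 4.94 for INT4 scale gradients and from 2.61 to 41.5 for FP16 weight gradients.

## 6 Conclusion

Below a gradient rank of order $\min(M,N)/c$, freezing randomly rotated and dithered codes leaves the optimal loss unchanged at every bit width. Without a rank assumption, well-conditioned codes make the scales an order-optimal adapter for entrywise bounded updates.

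**Limitations.** We do not close the factor of two in the exact threshold. Thm. 4.4 requires exact low rank and a generic rotation, and its scales may be large or negative. The stable results depend on $\chi$, and $r_{\rm eff}$ is small only for gradients spread over many groups. The independence assumption does not cover GPTQ error feedback, although Thm. 4.4 does. Equality of infima does not imply that a ZO method finds a global minimizer of a nonconvex loss. We report no experiments.

## A Proof

### A.1 Affine Subspaces inside Sublevel Sets

**Lemma A.1.** *Let $\ell$ be $C^2$ and let $\Omega=\{\ell<\lambda\}$ be nonempty. Suppose $\operatorname{rank}\nabla_k\ell\le r_k$ on $\Omega$. There are $\mathbf W^\circ\in\Omega$ and matrices $A_k,B_k$ with $s_k\le r_k$ orthonormal columns such that $\ell$ is constant on*

$$\mathbf W^\circ+\prod_k\mathcal N(A_k,B_k).$$

*Proof.* Choose $\mathbf W^\circ\in\Omega$ maximizing the integer $\sum_k\operatorname{rank}\nabla_k\ell$. Put $\mathbf Y=\nabla\ell(\mathbf W^\circ)$, and take compact singular value decompositions $Y_k=A_k\Sigma_kB_k^\top$ of ranks $s_k$. Fix $\mathbf X$ with $X_k\in\mathcal N(A_k,B_k)$. For $\mathbf P$ near $\mathbf Y$, define the smooth function

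$$H(\mathbf P)=\sum_k\big\langle X_k,\ P_k-P_kB_k(A_k^\top P_kB_k)^{-1}A_k^\top P_k\big\rangle,$$

where the subtracted term is zero if $s_k=0$.

This function has two properties. First, $H(\mathbf P)=0$ when every $P_k$ has rank $s_k$. Indeed, write $P_k=FF'$ with inner dimension $s_k$. Both $A_k^\top F$ and $F'B_k$ are invertible, so the subtracted term equals $FF'$. Second, $\nabla H(\mathbf Y)=\mathbf X$. Indeed, the derivative of the subtracted term at $Y_k$ in a direction $E$ is

$$EB_kB_k^\top+A_kA_k^\top E-A_kA_k^\top EB_kB_k^\top,$$

which is orthogonal to $X_k$.

Let $I$ be the set of $t\in\mathbb R$ such that $\mathbf W_t=\mathbf W^\circ+t\mathbf X$ satisfies $\nabla\ell(\mathbf W_t)=\mathbf Y$ and $\ell(\mathbf W_t)=\ell(\mathbf W^\circ)$. This set is closed and contains zero. We show that it is open.

Let $t\in I$. Then $\mathbf W_t$ lies in the open set $\Omega$ and maximizes the rank sum there. Rank is lower semicontinuous, so no block rank can fall near $\mathbf W_t$. By maximality, none can rise. Hence $H(\nabla\ell)=0$ near $\mathbf W_t$, and differentiation gives

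$$\nabla^2\ell\;\nabla H(\nabla\ell)=0.\tag{7}$$

Consider the local integral curve through $\mathbf W_t$ of the $C^1$ vector field $\nabla H(\nabla\ell)$. By (7), $\nabla\ell$ is constant along it. Its velocity is therefore $\nabla H(\mathbf Y)=\mathbf X$, and the derivative of $\ell$ along it is $\langle\mathbf Y,\mathbf X\rangle=0$. Thus $I$ contains a neighborhood of $t$. It follows that $I=\mathbb R$, and $t=1$ proves the lemma. □

### A.2 The Rank Threshold

*Proof of Thm. 4.4.* (i) Fix $Q$ and $s\le r(Q)$. Deleting columns of $A,B$ enlarges $\mathcal N(A,B)$, so some pair with $s$ columns satisfies

$$S_Q+\mathcal N(A,B)=\mathbb R^{M\times N}.\tag{8}$$

Since $\mathcal N(A,B)$ has codimension $s(M+N-s)$, some minor of (1) of that size is nonzero at this pair. The minor is a polynomial in $A,B$, so (8) holds for Lebesgue-almost every pair. The condition depends only on the column spaces. It therefore holds almost surely for independent, uniformly random column spaces.

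Take $\lambda'$ with $\inf\ell<\lambda'\le\lambda$ and apply Lemma A.1 at level $\lambda'$. The resulting $\mathbf W^\circ,A_k,B_k$ do not depend on the rotations. For almost every choice of rotations, (8) holds for $(U_k^\top A_k,V_k^\top B_k)$ in every block. We can then choose $\Delta_k$ with

$$\Delta_k\odot Q_k-U_k^\top W_k^\circ V_k\in\mathcal N(U_k^\top A_k,V_k^\top B_k).$$

Equivalently, $U_k(\Delta_k\odot Q_k)V_k^\top\in W_k^\circ+\mathcal N(A_k,B_k)$. Hence $f(\boldsymbol\Delta)=\ell(\mathbf W^\circ)<\lambda'$. Taking the union of the exceptional null sets over the countably many codes and a sequence $\lambda'\downarrow\inf\ell$ proves (2).

(ii) Since $S_Q$ is a proper subspace, $s=r(Q)+1\le\min(M,N)$. Fix $A,B$ with $s$ independent columns. Let $\Pi$ be the orthogonal projection onto $\mathcal N(A,B)^\perp$. The elements of this space have the form $AF+F'B^\top$, so they have rank at most $2s$. The loss

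$$\ell_Z(W)=\|\Pi(W-Z)\|^2$$

thus has minimum zero and gradient rank at most $2s$. By the definition of $r(Q)$, the space $\Pi(US_QV^\top)$ is a proper subspace of the range of $\Pi$ for every rotation. So, for each rotation, $\inf f>0$ for almost every $Z$. By Fubini's theorem, some fixed $Z$ works for almost every rotation.

(iii) Let $\Pi$ multiply by a rank-$r$ orthogonal projector, on the right if $M\ge N$ and on the left otherwise. Its range consists of matrices of rank at most $r$ and has dimension $r\max(M,N)>p$. Repeat the argument of (ii), with a countable union over codes. □

### A.3 Tunable Rank of Independent Codes

*Proof of Thm. 4.5.* A code group lies in a fixed subspace of codimension $t$ with probability at most $\rho^t$ [18]. Indeed, membership determines $t$ of its coordinates from the others.

**Splitting into panels.** Choose $\xi\in\mathbb R^c$ orthogonal to no nonzero rational vector. Let column $j$ of $B$ equal $\xi$ on groups $2j-1$ and $2j$, and zero elsewhere. Divide the columns of the weight matrix into these $r$ pairs of groups and the $G-2r$ remaining single groups. Call the parts *panels*.

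Both $S_Q$ and $\mathcal N(A,B)$ are direct sums over panels. In each panel, (8) is a maximal-rank condition on a matrix polynomial in $A$. It therefore suffices to find a suitable $A$ for each panel separately, since almost every $A$ then works for all of them.

**Solving one panel.** In a paired panel, let $(x_i,y_i)$ be the codes of row $i$. Except with probability $p\rho^{2c}$, all such pairs in all panels are nonzero. This is automatic if zero is not a code value. Put $\zeta=(\xi,\xi)$ and

$$z_i=\big(\langle y_i,\xi\rangle x_i,\ -\langle x_i,\xi\rangle y_i\big)\in\zeta^\perp.$$

The two scales of row $i$ can produce any multiple of $z_i$. Suppose there are disjoint row sets $I_1,\dots,I_r$ such that the vectors $z_i$ in each set span $\zeta^\perp$. Let the columns of $A$ be their indicator vectors.

Given an $M\times2c$ matrix $X$, first choose scales to match $X\zeta$ row by row, and subtract. The remainder $X'$ satisfies $X'\zeta=0$, so each row of $A^\top X'$ lies in $\zeta^\perp$. Match its $j$th row using multiples of $z_i$ with $i\in I_j$, and subtract again. The final remainder is annihilated by both $A^\top$ and $\zeta$, as required. For a single panel, use only the second step, with $z_i$ equal to the code group and $\mathbb R^c$ in place of $\zeta^\perp$.

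**Finding the row sets.** Scan the rows, starting a new set whenever the current vectors span the required space. Call a row *wasted* if $z_i$ lies in the current span $L$. Let $j\ge1$ be the codimension of $L$ in the required space, and put $t_j=\max(1,\lfloor j/2\rfloor)\le c$. We claim that, given the preceding rows, the next row is wasted with probability at most

$$w_j=1-(1-\rho^{t_j})^2.$$

For a single panel, the probability is at most $\rho^j\le w_j$.

For a paired panel, $L^\perp\subset\mathbb R^{2c}$ has dimension $j+1$. Let $j_1,j_2$ be the dimensions of its projections onto the two groups, each taken modulo $\mathbb R\xi$. Then $j_1+j_2\ge j-1$. By symmetry, assume $j_1\ge j_2$, so that $j_1\ge\lfloor j/2\rfloor$. We have $y_i\ne0$ with probability at least $1-\rho^{t_j}$. Given such a $y_i$, the row is wasted exactly when $x_i$ is orthogonal to all vectors

$$u-\frac{\langle y_i,v\rangle}{\langle y_i,\xi\rangle}\,\xi,\qquad(u,v)\in L^\perp.$$

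These span a space of dimension at least $j_1$. If $j_1=0$, then $L^\perp=\mathbb R\xi\times\mathbb R\xi$, and the span contains $\xi$. Its dimension is thus always at least $t_j$, which proves the claim.

**Counting wasted rows.** Extend the scan with independent auxiliary rows if necessary. The number of wasted rows is stochastically dominated by a sum of independent geometric variables, with $r$ copies of failure probability $w_j$ for each $j\le2c-1$. We have $w_j\le w_1<1$ and $\sum_jw_j\le6\rho/(1-\rho)$. At $\omega=w_1^{-1/2}>1$, their generating functions satisfy

$$\frac{1-w_j}{1-w_j\omega}\le1+w_j\omega\le e^{w_j\omega}.$$

Markov's inequality shows that at least $t$ rows are wasted with probability at most $\exp(6\omega r\rho/(1-\rho))\,\omega^{-t}$. For suitable $C_\rho$ and $t=C_\rho(r+\log(G/\delta))$, this is at most $\delta/G$. At most $(2c-1)r$ rows are not wasted, so the scan then finishes within $M$ rows. A union bound over the panels completes the proof. □

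### A.4 A Uniform Inequality for the Codes

We use the symmetrization and contraction inequalities [24] and three further facts.

- **(F1)** [25, Thm. 6.7] Let $F$ be a function of independent variables, and let $F^{(a)}$ be its infimum over variable $a$. If $\sum_a(F-F^{(a)})^2\le v$, then $\Pr(F>\mathbb EF+t)\le e^{-t^2/(2v)}$.
- **(F2)** [26, Sec. 4.4] An $M\times N$ matrix with independent centered entries bounded by $\beta$ has expected operator norm at most $C\beta(\sqrt M+\sqrt N)$.
- **(F3)** [27] For a centered, jointly Gaussian $M\times N$ matrix $X$, let $\sigma^2=\max(\|\mathbb EXX^\top\|_{\rm op},\|\mathbb EX^\top X\|_{\rm op})$. Let $\nu^2$ be the operator norm of the covariance matrix of its entries. Then $\mathbb E\|X\|_{\rm op}\le C(\sigma+\nu\log^{3/2}(M+N))$.

**Lemma A.2.** *Under Asm. 4.2, with probability at least $1-\delta$, we have $\mathbb E_\varepsilon\|\varepsilon\odot Q\|_{\rm op}\le\Gamma$ and*

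$$\sum_a|\langle Q_a,Y_a\rangle|\ge\theta\|Y\|_{\rm gr}-\Gamma\|Y\|_*\quad\text{for all }Y.\tag{9}$$

We take $\mathcal E$ to be this event.

*Proof.* The coordinates of $Q_a-Q_a'$ are independent and symmetric. The triangle inequality, Khintchine's inequality with constant $1/\sqrt2$, and Jensen's inequality give

$$\mathbb E|\langle Q_a,y\rangle|\ge\tfrac12\mathbb E|\langle Q_a-Q'_a,y\rangle|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_j(Q_a-Q'_a)_j^2\,y_j^2\Big)^{1/2}\ge\theta\|y\|.$$

Define

$$F_1=\sup_{\|Y\|_*\le1}\sum_a\big(\mathbb E|\langle Q_a,Y_a\rangle|-|\langle Q_a,Y_a\rangle|\big),\qquad F_2=\mathbb E_\varepsilon\|\varepsilon\odot Q\|_{\rm op}.$$

Symmetrization, contraction, and duality of the nuclear and operator norms yield

$$\mathbb EF_1\le2\,\mathbb E\sup_{\|Y\|_*\le1}\sum_a\varepsilon_a\langle Q_a,Y_a\rangle=2\,\mathbb EF_2.$$

If $Y$ attains $F_1$, changing group $a$ decreases $F_1$ by at most $q_*\sqrt c\|Y_a\|$. If $Y(\varepsilon)$ attains the operator norm in $F_2$ by duality, the corresponding decrease is at most $2q_*\sqrt c\,\mathbb E_\varepsilon\|Y(\varepsilon)_a\|$. Since $\|Y\|\le\|Y\|_*\le1$, both variables satisfy (F1) with $v=4q_*^2c$. Each therefore exceeds $\Gamma$ with probability at most $\delta/2$. Homogeneity gives (9). □

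*Proof of Eq. (3).* Write $\bar Q=\mathbb EQ$. Conditionally on $\varepsilon$, (F2) bounds the contribution of $Q-\bar Q$ by $Cq_*(\sqrt M+\sqrt N)$. For $\varepsilon\odot\bar Q$, Jensen's inequality lets us replace the signs by standard Gaussians at a cost of $\sqrt{\pi/2}$. The groups have disjoint supports, so (F3) applies with

$$\nu\le q_*\sqrt c,\qquad\sigma\le\max\big(q_*\sqrt N,\ \max_g\|\bar Q^{(g)}\|_{\rm op}\big).$$

The hypothesis on $G$ bounds both logarithmic terms by $Cq_*\sqrt N$. □

### A.5 Optimal Approximation

*Proof of Thm. 4.6.* The minimax theorem gives

$$\min_{x\in[-1,1]^p}\|T-\alpha x\odot Q\|_{\rm op}=\max_{\|Y\|_*\le1}\Big(\langle T,Y\rangle-\alpha\sum_a|\langle Q_a,Y_a\rangle|\Big).$$

We have $\langle T,Y\rangle\le\eta\sqrt c\|Y\|_{\rm gr}=\alpha\theta\|Y\|_{\rm gr}$. By (9), the right side is at most $\alpha\Gamma$.

Take a minimizer $x$, independent signs $s_a$ with means $x_a$, and an independent copy $s'$. Jensen's inequality, symmetry, and contraction give

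$$\mathbb E_s\|(s-x)\odot Q\|_{\rm op}\le\mathbb E_{s,s'}\|(s-s')\odot Q\|_{\rm op}\le2\,\mathbb E_\varepsilon\|\varepsilon\odot Q\|_{\rm op}\le2\Gamma.$$

Some $s$ therefore has error at most $3\alpha\Gamma$, which is (4). □

*Proof of Thm. 4.7.* Transposing if necessary, assume $N\ge M$. Put $r=\lceil6P/N\rceil$ and $h=\lfloor M/r\rfloor$. Then $r\le\min(M,7P/N)$ and $h\ge MN/(14P)$. From an $r\times N$ sign matrix, form $T$ by repeating each row $h$ times, padding with zero rows, and multiplying by $\eta$.

Suppose $\mathcal A$ is finite. Hoeffding's inequality and a greedy packing give at least $e^{rN/8}>2^P$ sign matrices at pairwise Hamming distance at least $rN/4$. The difference of two corresponding targets has rank at most $r$ and squared Frobenius norm at least $\eta^2hrN$. Its operator norm is thus at least $\eta\sqrt{hN}$. Two targets share a nearest element of $\mathcal A$, so one has error at least $\eta\sqrt{hN}/2$.

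Suppose $\mathcal A$ is affine. Let $\Pi$ be the orthogonal projector that averages each band of $h$ rows and annihilates the padding. A uniformly random target has covariance $\eta^2h$ times the identity on the $rN$-dimensional space $\Pi\mathbb R^{M\times N}$. Its expected squared distance from $\Pi\mathcal A$ is at least $\eta^2h(rN-P)\ge\frac56\eta^2hrN$. Moreover,

$$\|T-X\|_{\rm op}\ge\|T-\Pi X\|_{\rm op}\ge\|T-\Pi X\|/\sqrt r.$$

Again, some target has error at least $\eta\sqrt{hN}/2$. In both cases, the bound on $h$ gives (5). □

### A.6 Approximately Low-Rank Gradients

*Proof of Thm. 4.8.* The chain rule gives $(\nabla_\Delta f)_a=\langle Q_a,Y_a\rangle$, so (i) is (9).

The condition $r_{\rm eff}(Y)\le r_*$ means $\Gamma\|Y\|_*\le\theta\|Y\|_{\rm gr}/2$. Under the hypothesis of (ii), every block gradient therefore satisfies

$$\sum_a|\langle Q_a,Y_a\rangle|\ge\tfrac\theta2\|Y\|_{\rm gr}\ge\tfrac\theta2\|Y\|.\tag{10}$$

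This proves the claim about stationary points.

Let $\Pi$ be the orthogonal projection onto $S=\prod_kS_{Q_k}$. The left side of (10) is at most $q_*\sqrt{pc}$ times the norm of the projected block gradient. Hence there is a finite $\kappa$ such that $\|\nabla\ell\|\le\kappa\|\Pi\nabla\ell\|$ everywhere.

Write $\mathbf W=x_0+y$ with $x_0\in S$ and $y\perp S$. For $t\in[0,1]$, define the continuous function

$$\psi(t)=\min\{\ell(x+(1-t)y):x\in S,\ \|x-x_0\|\le\kappa t\|y\|\}.$$

At a minimizer for $t<1$, let $\mathbf Y$ be the gradient. Move with velocity

$$-y-\kappa\|y\|\,\Pi\mathbf Y/\|\Pi\mathbf Y\|,$$

omitting the second term if $\mathbf Y=0$. This motion stays feasible as $t$ increases. The derivative of $\ell$ along it is at most $\|y\|(\|\mathbf Y\|-\kappa\|\Pi\mathbf Y\|)\le0$. Thus the upper right Dini derivative of $\psi$ is nonpositive on $[0,1)$, and $\psi(1)\le\psi(0)=\ell(\mathbf W)$. The minimizer at $t=1$ lies in $S$, proving (ii).

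For the converse, apply Thm. 4.7 with $\mathcal A=S_Q$, $P=p$, and $\eta=1$. By duality, there is $Y\perp S_Q$ with $\|Y\|_*=1$ and

$$\sqrt c\,\|Y\|_{\rm gr}\ge\langle T,Y\rangle\ge\tfrac18\sqrt{c\max(M,N)}.$$

Hence $r_{\rm eff}(Y)\le64p/\max(M,N)$. The loss $(\langle Y,W\rangle-1)^2$ has minimum zero, and all its gradients are multiples of $Y$. On $S_Q$, it equals one and has nonzero gradient. □

### A.7 Rank Separation

*Proof of Prop. 4.9.* Fix sign vectors $u,v$ and unit vectors $x\in\mathbb R^m$, $y\in\mathbb R^n$. The variable $u^\top(\mathcal R^{-1}(xy^\top)\odot Q)v$ is a linear combination of independent centered codes, with squared coefficients summing to $c$. By Hoeffding's inequality, it exceeds $3q_*\sqrt{cd}$ with probability at most $e^{-9d/2}$.

Take a union bound over all $u,v$ and over $1/4$-nets of the two spheres. There are at most $2^{M+N}9^{m+n}\le9^d$ choices. Passing from the nets to the spheres costs a factor of two. With probability at least $1-e^{-d}$, the scale gradient $D$ of every $uv^\top$ therefore satisfies

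$$\|\mathcal RD\|_{\rm op}\le6q_*\sqrt{cd}.\tag{11}$$

Since $r_{\rm eff}(uv^\top)=1\le r_*$ and $\|uv^\top\|_{\rm gr}=p\sqrt c$, Eq. (10) gives $\|D\|\ge\theta\sqrt{pc}/2$ on $\mathcal E$. Together with (11), this proves (i).

For (ii), let $s=\operatorname{rank}\mathcal R\Delta$. The approximation hypothesis and (11) give

$$\frac{\eta pc}2\le u^\top(\Delta\odot Q)v=\langle\Delta,D\rangle\le6q_*\sqrt{cd}\,\|\mathcal R\Delta\|_*\le6q_*\sqrt{cd}\,\sqrt{sp}\;\frac{\eta\sqrt c}\theta.$$

Rearranging yields $s\ge s_*$. □
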